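# How Much of a Solved Task Must Be Remembered? Minimax Policy Transfer with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that has solved $k$ tasks and queries a generative model of a new task, known to resemble one of them, to find a policy that is $\epsilon$-optimal at every state. Tirinzoni, Poiani and Restelli (2020) express resemblance through the one-step means and variances of the stored value functions. We ask what each part of this assumption is worth, and determine the minimax sample complexity up to logarithmic factors. With effective horizon $H$ and sufficiently many states, it is $kH^3/\epsilon^2$ under the full assumption, $kH^4/\epsilon^2$ without the variances, and $kH^5/\epsilon^2$ when only the optimal $Q$-functions are reliable. With fewer states, the last two rates grow as $S^{1/2}$ and $S^{2/3}$ in the number of states $S$, regardless of the number of actions. The upper bounds come from an algorithm that repairs a stored policy on a small set of states.

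## 1. Introduction

A transfer agent must decide what to keep from the tasks it has solved. A complete model is expensive to learn and store. An optimal $Q$-function is much smaller, and it suffices to act optimally once the task is recognized. In between are models that need only predict the stored value functions correctly.

Tirinzoni et al. (2020) work with this intermediate kind of knowledge. They require each stored model to predict the one-step mean of its own value function, the one-step means of the other tasks' value functions, and the corresponding variances. Their algorithm, PTUM, merges all these errors into one number. They state a bound of order $\min\{k,SA\}H^4/\epsilon^2$, where $A$ is the number of actions, and expect that $H^3$ is attainable.

We address two questions. (1) Does a model really need to predict other tasks' values and their variances? (2) If this knowledge is missing, how many samples does it take to compensate? Let

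$$N_0:=\frac{\min\{k,SA\}H^3}{\epsilon^2},\qquad \rho:=\frac{S\epsilon^2}{kH^2}.$$

We prove the following rates, with matching upper and lower bounds up to logarithms.

| Reliable knowledge | Minimax number of queries |
|---|---|
| Complete models | $N_0$ |
| Means and variances of all stored values | $N_0$ |
| Means of all stored values | $N_0\,(1+\min\{\rho^{1/2},H\})$ |
| Optimal $Q$-functions only | $N_0\,(1+\min\{\rho^{2/3},H^2\})$ |

Two moments are therefore as useful as the whole model, and each further omission costs a factor of $H$ on large state spaces. The cross-task predictions also affect robustness. Without them, the Bellman error that permits a cost independent of $S$ drops from order $\epsilon/H$ to order $\epsilon/H^2$.

Section 3 presents the algorithm and Section 4 the minimax rates. All proofs are in the appendices.

## 2. Preliminaries

The target is a Markov decision process (MDP) with $S$ states, $A$ actions, transition kernel $p$, rewards in $[0,1]$ with mean $r$, and discount $\gamma=1-1/H$. A query at $(s,a)$ returns a fresh reward and next state. We write $pf(s,a)$ for the mean of $f$ at the next state. Norms are sup-norms. A stationary policy $\pi$ is $\epsilon$-optimal if $V^\pi(s)\ge V^*(s)-\epsilon$ for all $s$.

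Throughout, $H\ge100$, $S\ge20$, $A,k\ge2$ and $0<\epsilon\le1$. We set $c_0:=10^{-6}$ and do not optimize constants. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(SAkH/(\epsilon\delta))$, where $\delta$ is the failure probability.

**Transfer setting.** The agent holds a library of MDPs $(\tilde r_j,\tilde p_j)$, $j\in\Theta=\{1,\dots,k\}$. Let $Q_j,V_j$ be their optimal value functions and $\pi_j$ deterministic greedy policies. Define the gaps and the Bellman residuals

$$g_j(s,a):=V_j(s)-Q_j(s,a)\ge0,\qquad e_j:=r+\gamma pV_j-Q_j .$$

The gaps are known, while the residuals depend on the target. Let $\sigma(s,a;l)$ and $\tilde\sigma_j(s,a;l)$ be the standard deviations of $V_l$ at the next state under $p$ and $\tilde p_j$.

## 3. Policy Transfer from Partially Correct Models

We give the components of the assumption of Tirinzoni et al. separate tolerances.

**Assumption 1.** For known $\Delta_0,\Delta_1,\Delta_\sigma$ and an unknown $\theta\in\Theta$,

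$$\begin{aligned}
\|r-\tilde r_\theta\|+\|(p-\tilde p_\theta)V_\theta\|&\le\Delta_0,\\
\max_{l\ne\theta}\|(p-\tilde p_\theta)V_l\|&\le\Delta_1,\\
\max_l\|\sigma(\cdot\,;l)-\tilde\sigma_\theta(\cdot\,;l)\|&\le\Delta_\sigma .
\end{aligned}$$

Taking $\Delta_1=H$ or $\Delta_\sigma=H$ removes the corresponding condition. We omit their condition on reward variances: our algorithms do not use it, and our hard instances satisfy it exactly.

### 3.1 The PTP Algorithm

Policy Transfer with Patching (PTP) checks a policy by adding up stored gaps along short trajectories. Since gaps are nonnegative, a few trajectories per state suffice. Expensive estimates are made only where they are certain to eliminate a task.

The algorithm has a parameter $h\in[1,H]$. Set

$$\alpha:=c_0\epsilon h/H,\qquad\lambda:=12000\,\alpha,\qquad\eta:=1/200 .$$

A *run* is a trajectory that stops with probability $1/h$ after each action. Given a *rate* $c(s,a)\in[0,1]$, each action of a run raises an *alarm* with probability $c(s,a)$, using the agent's own coins. Let $W_c^\pi(s)$ be the probability that a run of $\pi$ from $s$ raises an alarm.

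PTP first eliminates tasks until the remaining, *active*, $Q$-functions are within $4\alpha$ of each other (Lemma 1). It then works in phases. If $k_0$ tasks are active when a phase begins, a new phase begins as soon as fewer than $k_0/2$ are. The *current rates* are

$$c_j:=g_j/\lambda\quad(j\text{ active}),\qquad \bar c:=\frac1{k_0}\sum_{j\text{ active}}c_j .$$

Two subroutines are used. The *safety test* of $\pi$ at $s$ estimates $W^\pi_c(s)$ within $\eta/4$ for all current rates, and fails if an estimate exceeds $\eta/2$. An *audit* of $\pi$ at $s$ eliminates the tasks that mispredict the return of $\pi$ from $s$ (Lemma 2).

**Step 1. Choosing a base policy.** Pick an active $i$, and let $D$ be the set of states where $\pi_i$ fails the safety test. In the *basic version*, let $F:=D$. In the *variance version*, let $F$ be the set of states flagged as in Lemma 3. Each state has its own batch of samples for deciding membership in these sets, drawn only when needed. Examine $\tilde O(h^2)$ uniformly random states. If one lies in $D\cup F$, use it to eliminate a task and repeat Step 1 with new batches.

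**Step 2. Scanning.** List $F$ by examining every state.

**Step 3. Finding local experts.** For each $s\in F$, apply the safety test at $s$ to $\pi_j$ for some active $j$. If it fails, audit $\pi_j$ at $s$ and try again. The policy that passes is the *expert* for $s$.

**Step 4. Patching.** Apply Lemma 7 with rate $\bar c$. This combines the experts into one deterministic stationary policy $\pi$, equal to $\pi_i$ outside a small set $B\supseteq F$.

**Step 5. Checking the patch.** For each $s\in B$, estimate $W^\pi_{c_j/24}(s)$ within $1/16$ for all active $j$. Audit $\pi$ at $s$ if an estimate exceeds $3/16$. If the phase has not ended after these checks, return $\pi$.

### 3.2 Sample Complexity Analysis

**Theorem 1.** *Under Assumption 1, the following numbers of queries suffice to find a deterministic $\epsilon$-optimal policy with probability $1-\delta$.*

1. *$\tilde O\big(kH^5/(h^2\epsilon^2)+Sh\big)$, for any $h\in[1,H]$ with $\Delta_0\le c_0\epsilon h/H^2$.*
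2. *$\tilde O(kH^5/\epsilon^2)$, if $\Delta_0\le c_0\epsilon/H^2$.*
3. *$\tilde O\big(kH^4/(m\epsilon^2)+Sm\big)$, for any $m\in[1,H]$, if $\Delta_0+\Delta_1\le c_0\epsilon/H$.*
4. *$\tilde O\big(kH^2(H+\Delta_\sigma^2)/\epsilon^2\big)$, if $\Delta_0+\Delta_1\le c_0\epsilon/H$.*

*Parts 1 and 2 use only the functions $Q_j\in[0,H]^{S\times A}$ and the bound $\|e_\theta\|\le\Delta_0$.*

### 3.3 Discussion

Step 4 is what removes the dependence on $A$. Scanning all states again after each elimination would be too expensive. Letting each state follow its own expert is not safe either, because a trajectory could switch experts, and pay a gap, at every step.

We cannot use the stopping rule of PTUM, which accepts a policy that is near-optimal in all active *stored models*. Consider a state $s$ and an absorbing state $y$ with reward $1$. In stored model $j\in\{1,2\}$, action $j$ pays $1$ at $s$, the other action pays $1-\epsilon/2$, and both lead to $y$. True task $j$ has the same rewards, but both actions stay at $s$. All optimal values equal $H$, so the assumption of Tirinzoni et al. holds with zero error. PTUM stops immediately, and its policy loses $\epsilon H/2$ in one of the two tasks.

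The cause is that their correctness proof applies the assumption to the value of the transferred policy, which need not be a stored optimal value. The $\ell_1$ bounds they prove for their spectral estimates do justify that step.

## 4. Minimax Rates

Let $N^*$ be the smallest $N$ such that, for every library, some algorithm making at most $N$ queries succeeds with probability $3/4$ on every target satisfying Assumption 1. The output may be a randomized stationary policy.

**Theorem 2.** *Let $\epsilon\le\Delta_\sigma\le H$.*

*(a) If $\Delta_0+\Delta_1\le c_0\epsilon/H$, then*
$$N^*=\tilde\Theta\big(N_0(1+\min\{\rho^{1/2},\Delta_\sigma^2/H\})\big).$$

*(b) If $\Delta_1\ge20\epsilon/H$ and $\Delta_0\le c_0\epsilon/H^2$, then*
$$N^*=\tilde\Theta\big(N_0(1+\min\{\rho^{2/3},H^2\})\big).$$

*(c) If $\Delta_1\ge20\epsilon/H$ and $20\epsilon/H^2\le\Delta_0\le c_0\epsilon/H$, then*
$$N^*=\tilde\Theta\big(N_0(1+\rho^{2/3})+SH^2\Delta_0/\epsilon\big).$$

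By (a), the rate $N_0$ needs standard deviations accurate only to $\sqrt H$, whereas PTUM asks for accuracy of order $\epsilon/H$. By (b), even accuracy $\epsilon$ is useless without the cross-task means. On large state spaces, changing $\Delta_1$ by a constant factor can thus change the cost by a factor of $H^2$.

The hard targets for (b) satisfy $Q^*=Q_\theta$ exactly, which gives the following.

**Corollary 1.** *Suppose the agent knows only that $Q^*$ is one of $k\le SA$ given functions. The minimax number of queries is*

$$\tilde\Theta\left(\frac{kH^3}{\epsilon^2}+\min\left\{\Big(\frac{S^2kH^5}{\epsilon^2}\Big)^{1/3},\ \frac{kH^5}{\epsilon^2}\right\}\right).$$

In the hard instances, two tasks disagree slightly about the best action at many states. The disagreement matters most at one hidden state, where a mistake is repeated for about $H$ steps. The agent must either find that state or distinguish the tasks elsewhere. Slowing the dynamics makes the first option harder and the second easier, and balancing the two gives the fractional powers of $S$.

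## 5. Related Works

Identification within a finite set of models was studied by Brunskill and Li (2013) and, with active queries, by Tirinzoni et al. (2020). Without prior knowledge the minimax rate is $\tilde\Theta(SAH^3/\epsilon^2)$ (Azar et al., 2013; Sidford et al., 2018). Feng et al. (2019) treat one model that is accurate in total variation. Jiang (2018) shows that a model that is wrong at a single unknown pair can be useless. Models that need only predict chosen value functions appear in Farahmand et al. (2017) and Grimm et al. (2020). Sun et al. (2019) and Cheikhi and Russo (2024) separate model-based from value-based learning in structured exploration and evaluation problems.

The closest recent work is Xi and Xie (2026). For a realizable class of $k$ functions, a fixed initial distribution and concentrability $C$, they obtain $\tilde O(CH^3\log k/\epsilon^2)$ generative queries in our normalization. They also prove an $\Omega(H^4/\epsilon^2)$ bound for *offline* data by hiding the exit rates of decision states. Covering every initial state forces $C\ge SA$, so their upper bound gives no saving for our criterion. Our Family 1 uses essentially their decision state, and Lemma 3 uses a residual test and a total-variance bound like theirs. We show that for the all-states criterion the exponent four survives generative access, and that realizability alone gives exponent five.

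Part 2 of Theorem 1 combines pairwise elimination with the argument of Singh and Yee (1994). The new points are that it is tight for large $S$ and can be improved by up to $H^2$ for smaller $S$. Our patching step uses behavior cloning (see Rajaraman et al., 2020; Foster et al., 2024), the algorithm of Wilson (1996), and the absorbing-state argument of Agarwal et al. (2020). That a randomized stationary policy splits into deterministic ones is classical (Feinberg and Rothblum, 2012).

## 6. Conclusion

We determined the value of each kind of stored knowledge for policy transfer. The separations concern stationary policies that must be good at every state. For a single initial state, evaluating the $k$ stored policies already costs only $\tilde O(kH^3/\epsilon^2)$. We leave open the logarithmic factors, the constant-factor windows between the cases of Theorem 2, and accuracies $\epsilon>1$.

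## A. Analysis of the PTP Algorithm

### A.1 Definitions and Assumptions

We assume $H\Delta_0\le\alpha$. This holds in every part of Theorem 1, taking $h=1$ in part 2 and $h=H$ in parts 3 and 4. Put $\gamma_h:=1-1/h$ and

$$G_h^\pi f(s):=\mathbb E^\pi_s\sum_{t\ge0}\gamma_h^tf(s_t,a_t).$$

Since $\|e_\theta\|\le\Delta_0$, contraction shows that both $Q^*$ and $Q^{\pi_\theta}$ are within $\alpha$ of $Q_\theta$. Telescoping gives $V_\theta-V^\pi=G_H^\pi(g_\theta-e_\theta)$. If $P_\pi$ is the transition matrix of $\pi$, the resolvent identity $G^\pi_Hf=G^\pi_hf+(\gamma-\gamma_h)G^\pi_HP_\pi G^\pi_hf$ gives $\|G_H^\pi f\|\le(H/h)\|G_h^\pi f\|$. Hence

$$\|V^*-V^\pi\|\le(H/h)\,\|G_h^\pi g_\theta\|+2\alpha. \tag{1}$$

The expected number of alarms in a run is $G_h^\pi c$. If $\|W_c^\pi\|\le1/2$, the Markov property bounds the probability of at least $n$ alarms by $2^{-n}$. Thus

$$W_c^\pi\le G_h^\pi c,\qquad\text{and}\qquad\|W_c^\pi\|\le\tfrac12\ \Rightarrow\ \|G_h^\pi c\|\le1. \tag{2}$$

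### A.2 Concentration Inequalities

Let $L$ be a sufficiently large multiple of $\log(SAkH/(\epsilon\delta))$. Besides the Hoeffding and Chernoff bounds, we use two facts. Each holds with probability $1-O(e^{-L})$ for $n\ge2$ independent samples.

First, consider a variable in $[0,H]$ with standard deviation $\sigma$. Its sample standard deviation is within $H\sqrt{2L/(n-1)}$ of $\sigma$. Its empirical Bernstein interval contains the mean and has length $O(\sigma\sqrt{L/n}+HL/n)$ (Maurer and Pontil, 2009, Theorems 4 and 10).

Second, let $\hat P$ be the empirical version of $P$ and let $f$ be fixed. Markov's inequality applied to $e^{n\hat Pf}$ gives

$$\hat Pf\le\log Pe^f+L/n. \tag{3}$$

A run yields the unbiased estimate $1-\prod_t(1-c(s_t,a_t))$ of $W_c^\pi$ for all rates at once. Constant accuracy at one state therefore costs $\tilde O(h)$ queries.

The analysis involves polynomially many estimates, including the batches of Step 1 that are never drawn. We work on the event that all are accurate, that every run has length at most $O(L)$ times its mean, and that the high-probability statements below hold. By a union bound, this event has probability at least $1-\delta$.

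### A.3 Lemmas

The first three lemmas eliminate tasks.

**Lemma 1 (Alignment).** *With $\tilde O(kH^3/\alpha^2)$ queries, one finds an active set that contains $\theta$ and satisfies $\|Q_i-Q_j\|\le4\alpha$ for all active $i,j$.*

*Proof.* Suppose $Q_i(s,a)-Q_j(s,a)>4\alpha$. Start with $(s,a)$, follow $\pi_i$, and stop with probability $1/H$ after each action. The last reward multiplied by $H$ is unbiased for $Q^{\pi_i}(s,a)$, so $\tilde O(H^3/\alpha^2)$ queries give accuracy $\alpha$.

Eliminate $i$ if the estimate is below the midpoint of $Q_i(s,a)$ and $Q_j(s,a)$, and eliminate $j$ otherwise. If $i=\theta$, the estimate is at least $Q_i(s,a)-2\alpha$. If $j=\theta$, it is at most $Q^*(s,a)+\alpha\le Q_j(s,a)+2\alpha$. In both cases $\theta$ survives. There are at most $k-1$ such tests. ∎

From now on we use only actions that are greedy for a task surviving Lemma 1. On these actions $g_j\le8\alpha$ for all active $j$, so all rates lie in $[0,1]$.

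**Lemma 2 (Audit).** *Given $\pi$ and $s$, one can use $\tilde O(H^3/\alpha^2)$ queries to eliminate tasks so that $\theta$ survives and all survivors $j,l$ satisfy $|G_h^\pi(g_j-g_l)(s)|\le14\alpha$.*

*Proof.* Let $(x,a,R,x')$ be the last transition of a run from $s$. The variable

$$Z_j:=h\big(R+g_j(x,a)+(\gamma-\gamma_h)V_j(x')\big)$$

lies in $[0,3H]$. Since $e_j=r+g_j+(\gamma-\gamma_h)pV_j+(\gamma_hpV_j-V_j)$, telescoping gives

$$G_h^\pi e_j(s)=G_h^\pi\big(r+g_j+(\gamma-\gamma_h)pV_j\big)(s)-V_j(s)=\mathbb EZ_j-V_j(s).$$

Estimate this within $\alpha$ for all $j$ from the same $\tilde O(H^2/\alpha^2)$ runs. Eliminate $j$ if the estimate exceeds $2\alpha$ in absolute value. Task $\theta$ survives because $h\Delta_0\le\alpha$, and every survivor has $|G_h^\pi e_j(s)|\le3\alpha$.

Subtract the displayed identities for $j$ and $l$. As $\|V_j-V_l\|\le4\alpha$ and $h(\gamma-\gamma_h)\le1$, the claimed difference is at most $6\alpha+4\alpha+4\alpha$. ∎

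Suppose the policy $\pi_j$ of an active task fails the safety test at $s$. By (2), some active $l$ has $G_h^{\pi_j}g_l(s)>\eta\lambda/4=15\alpha$, whereas $G_h^{\pi_j}g_j=0$. An audit then eliminates at least one task.

**Lemma 3 (Variance test).** *Let $h=H$ and $\Delta_0+\Delta_1\le\alpha/H$. Fix an active $i$ and write $\sigma(s):=\sigma(s,\pi_i(s);i)$. Suppose we have numbers $\underline\sigma_j(s)\ge0$ with $\underline\sigma_\theta\le\sigma\le\underline\sigma_\theta+\nu$. Flag $s$ if, for some active $j,l$,*

$$|\tilde r_j+\gamma\tilde p_jV_l-Q_l|(s,\pi_i(s))>3\alpha/H+\alpha\,\underline\sigma_j(s)^2/H^2 .$$

*(i) Given a flagged state, $\tilde O(H^2(H+\nu^2)/\alpha^2)$ queries eliminate a task other than $\theta$.*

*(ii) For every active $l$ and every initial state, the expected discounted sum of $g_l$ under $\pi_i$ before reaching a flagged state is at most $30\alpha$.*

*Proof.* (i) The left side vanishes when $j=l$, so $j\ne l$. Draw $n=CLH^2(H+\nu^2)/\alpha^2$ samples of $R+\gamma V_l(s')$ at $(s,\pi_i(s))$, with $C$ a large constant. Let $I$ be the empirical Bernstein interval. Eliminate $l$ if $Q_l(s,\pi_i(s))$ is farther than $\alpha/H$ from $I$, and eliminate $j$ otherwise.

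If $l=\theta$, the mean is within $\alpha/H$ of $Q_l$, so $l$ survives. If $j=\theta$, the mean is farther than $2\alpha/H+\alpha\underline\sigma_\theta^2/H^2$ from $Q_l$. The standard deviation of a sample is at most $\underline\sigma_\theta+\nu+1$. Using $2\underline\sigma_\theta H^{-3/2}\le1/H+\underline\sigma_\theta^2/H^2$, the length of $I$ is at most $\alpha/H+\alpha\underline\sigma_\theta^2/H^2$. So $l$ is eliminated and $j$ survives.

(ii) Let $G$ denote the expected discounted sum under $\pi_i$, from the given state, before reaching a flagged state. At unflagged states, taking $j=\theta$ shows that every active $l$ satisfies

$$|e_l|\le d:=4\alpha/H+\alpha\sigma^2/H^2 .$$

Write $V=V_i$. Along $\pi_i$ we have $V-\gamma pV=r-e_i\le1+d$, and so

$$\gamma^2\sigma^2=\gamma^2p(V^2)-(\gamma pV)^2\le\gamma p(V^2)-V^2+2H(1+d).$$

Telescoping gives $\gamma^2G\sigma^2\le3H^2+2H\,Gd$. Therefore $Gd\le10\alpha+(4\alpha/H)\,Gd$, which implies $Gd\le11\alpha$. Finally, along $\pi_i$,

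$$g_l=(V_l-V_i)-\gamma p(V_l-V_i)+e_l-e_i .$$

Telescoping once more yields $Gg_l\le8\alpha+22\alpha$. ∎

The next three lemmas concern an *absorbing process*. This is a controlled chain with kernel $P$, at most $K\le S$ ordinary states, and two terminal states, *end* and *alarm*. Every action terminates with probability at least $1/h$. We write $W^\pi$ for the probability of reaching *alarm*.

**Lemma 4 (Cloning).** *Let $X$ be a nonempty set of states. Suppose each $s\in X$ has an expert policy with alarm probability at most $\eta$ from $s$. Run each expert from its state equally often, with $n=CKL$ runs in total up to rounding. Let $\mu(\cdot|s)$ be the empirical distribution of the actions taken at $s$, and count entering an unvisited state as an alarm. Then, with high probability, the average of $W^\mu$ over $X$ is at most $4\eta$.*

*Proof.* Let $(s_t,a_t,y_t)$ list the observed transitions. There are at most $T=O(nhL)$ of them. Consider functions $f$ with values in $[1/2,1]$ such that $f(\textit{end})=1$ and $f(\textit{alarm})=1/2$.

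For fixed $f$, the product $\prod_tf(y_t)/Pf(s_t,a_t)$ is a nonnegative martingale with mean one. Apply Markov's inequality and a union bound over functions on a grid of mesh $1/T$. Rounding changes the logarithm of the product by at most $4$. So, simultaneously for all $f$,

$$\sum_t\log f(y_t)\le\sum_t\log Pf(s_t,a_t)+L',\qquad L':=K\log(T+1)+L+4 .$$

Take $f=1-W^\mu/2$. By the definition of $\mu$, the average of $Pf(s,a_t)$ over the visits to a state $s$ equals $f(s)$. Concavity gives $\sum_t\log Pf(s_t,a_t)\le\sum_t\log f(s_t)$. Telescoping within each run,

$$\tfrac12\sum_{\rm runs}W^\mu(\text{start})\le-\sum_{\rm runs}\log f(\text{start})\le L'+(\log2)\cdot\#\{\text{alarms}\}.$$

By Hoeffding's inequality there are at most $2\eta n$ alarms. For $C$ large, $L'\le\eta n/2$. The average is thus at most $\eta+4\eta\log2\le4\eta$. ∎

**Lemma 5 (Derandomization).** *Given a randomized stationary policy $\mu$, at most $K$ runs suffice to sample a deterministic policy $\pi$ with $\mathbb EW^\pi=W^\mu$.*

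*Proof.* Give the edge $s\to y$ with label $a$ the weight $\mu(a|s)P(y|s,a)$. Wilson's algorithm starts a walk from each state in turn, stops it at a terminal state or at the forest built so far, and adds its loop erasure. It returns a spanning forest directed to the terminal states, with probability proportional to the product of its edge weights (Wilson, 1996). Let $\pi(s)$ be the label of the edge leaving $s$.

Restrict transition matrices to the ordinary states. By the matrix-tree theorem, the forests of a chain with matrix $P_\pi$ have total weight $\det(I-P_\pi)$. Hence

$$\Pr(\pi)=\frac{\det(I-P_\pi)}{\det(I-P_\mu)}\prod_s\mu(\pi(s)|s).$$

By Cramer's rule, $W^\pi(x)\det(I-P_\pi)$ is the determinant of $I-P_\pi$ with column $x$ replaced by the one-step alarm probabilities. Row $s$ of this matrix depends only on $\pi(s)$. By multilinearity, its average with weights $\prod_s\mu(\pi(s)|s)$ is $W^\mu(x)\det(I-P_\mu)$. ∎

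**Lemma 6 (Coarse planning).** *Let $W^\circ$ be the minimal alarm probability. With $\tilde O(h)$ samples per state-action pair, a deterministic optimal policy $\hat\pi$ of the empirical process satisfies $W^{\hat\pi}\le3W^\circ+\eta$ with high probability.*

*Proof.* Use $n=\lceil7h(L+2)/\eta\rceil$ samples per pair and put $\xi:=(L+2)/n$. By Chernoff's bound, every empirical action terminates with probability at least $1/(2h)$. Let $\hat W$ be the empirical optimum.

Apply (3) to $f=\log(1+W^\circ)$. At a truly optimal action, $\hat Pf\le f(s)+\xi$. Iterating in the empirical process, whose expected duration is at most $2h$, gives

$$(\log2)\,\hat W\le W^\circ+2h\xi .$$

Next, let $\hat W^{s,u}$ be the empirical optimum when $s$ is made terminal with cost $u\in[0,1]$. It is independent of the samples at $s$ and is $1$-Lipschitz in $u$. It equals $\hat W$ for $u=\hat W(s)$, by uniqueness of the Bellman solution. Apply (3) to $-\hat W^{s,u}$ for $u$ on a grid of mesh $1/n$. At the action $\hat\pi(s)$ we get

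$$Pe^{-\hat W}\ge e^{-\hat W(s)-\xi}\ge e^{-\hat W(s)}-\xi .$$

Iterating in the true process gives $1-(1-e^{-1})W^{\hat\pi}\ge1-\hat W-h\xi$. Together, the two bounds yield $W^{\hat\pi}\le3W^\circ+7h\xi\le3W^\circ+\eta$. ∎

We now return to the target MDP.

**Lemma 7 (Patching).** *Fix a rate, a deterministic policy $\pi_i$, and sets with $|D\cup F|\le K$. Suppose $F$ is listed and membership in $D$ costs $\tilde O(h)$ queries. Assume that:*

1. *$W^{\pi_i}\le\eta$ outside $D$;*
2. *from every state, $\pi_i$ raises an alarm before reaching $F$ with probability at most $\eta$;*
3. *each $s\in F$ has a given expert with alarm probability at most $\eta$ from $s$.*

*Then $\tilde O(Kh^2)$ queries yield, with high probability, a listed set $B$ with $F\subseteq B\subseteq D\cup F$ and a deterministic policy $\pi$ that equals $\pi_i$ outside $B$ and has $\|W^\pi\|\le1/2$.*

*Proof.* Form an absorbing process on $D$ by terminating at the first alarm and treating both stopping and leaving $D$ as *end*. One step costs $\tilde O(h)$ queries, including the membership test. The experts still have alarm probability at most $\eta$.

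Start with $X=F\cap D$ and repeat the following round until $X$ is empty. Apply Lemmas 4 and 5 to obtain a deterministic policy on the visited states. Estimate its alarm probability within $\eta$ at each state of $X$, and remove the states whose estimate is at most $17\eta$.

With probability at least $1/2$, the average alarm probability of this policy over $X$ is at most $8\eta$. In that case at least half of $X$ has alarm probability at most $16\eta$ and is removed. So $O(L)$ rounds suffice with high probability, each costing $\tilde O(Kh^2)$.

Let $B$ consist of $F$ and all states visited by the experts in these rounds. Allow the action of $\pi_i$ everywhere, and on $B$ also allow the actions of the $O(L)$ sampled policies. Let $W^\circ$ be the minimal alarm probability with these actions. This is also the minimum over history-dependent policies.

From $s\in F\cap D$, one can follow the policy that removed $s$ until leaving $D$, and then follow $\pi_i$. With condition 1, this shows $W^\circ\le19\eta$ on $F$. Condition 2 gives $W^\circ\le20\eta$ everywhere.

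Now observe the process only at its visits to $B$. This is an absorbing process with $O(L)$ actions per state, and each of its steps costs $\tilde O(h)$ queries. Lemma 6 uses $\tilde O(Kh^2)$ queries and returns a policy with $W^\pi\le61\eta$ on $B$. Condition 2 extends this to $W^\pi\le62\eta<1/2$ everywhere. ∎

### A.4 Sample Complexity Bounds

**Proof of Theorem 1.**

*Part 2.* Apply Lemma 1 with $h=1$ and return any active $\pi_i$. By (1), its loss is at most $8H\alpha+2\alpha\le\epsilon$.

*Part 4.* Take $h=H$ and apply Lemma 1. In Lemma 3 use $\underline\sigma_j(s):=(\tilde\sigma_j(s,\pi_i(s);i)-\Delta_\sigma)_+$ and $\nu=2\Delta_\sigma$, so that flags need no queries. Pick an active $i$. If a state is flagged, eliminate a task and repeat. Otherwise return $\pi_i$, whose loss is at most $32\alpha\le\epsilon$ by Lemma 3(ii) and (1).

*Parts 1 and 3.* For part 1, use the basic version of PTP. For part 3, use the variance version with $h=H$. There, for every $j$, let $\underline\sigma_j(s)$ be the nonnegative lower confidence bound on $\sigma(s)$ from $\lceil mL\rceil+1$ samples. Then $\nu=O(H/\sqrt m)$.

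*Correctness.* No elimination removes $\theta$. When Step 1 ends, $\lceil h^2L\rceil$ random states have missed $D\cup F$, so $|D\cup F|\le K:=S/h^2$ with high probability.

Condition 1 of Lemma 7 holds for every rate that was current in Step 1. So does condition 2. In the basic version it follows from condition 1, and in the variance version it follows from Lemma 3(ii) and $30\alpha/\lambda\le\eta$. Step 3 provides condition 3. Eliminations within a phase only decrease $\bar c$, so all three conditions still hold in Step 4.

Lemma 7 and (2) give $G_h^\pi\bar c\le1$. Consequently, at each state $s$, fewer than $k_0/2$ active tasks have $G_h^\pi g_j(s)>2\lambda$.

Suppose the estimate for task $j$ exceeds $3/16$ at some $s$ in Step 5. Then $G_h^\pi g_j(s)>3\lambda$ by (2). If $j$ survives the audit, every survivor $l$ has $G_h^\pi g_l(s)>3\lambda-14\alpha>2\lambda$, and the phase ends. Thus each audit in Step 5 eliminates a task. Moreover, if $\pi$ is returned, no estimate for $\theta$ exceeded $3/16$.

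In that case $W^\pi_{c_\theta/24}\le1/4$ on $B$. Condition 2 for $c_\theta$ gives $W^\pi_{c_\theta/24}\le1/4+\eta$ everywhere. By (2) and (1),

$$\|V^*-V^\pi\|\le24\lambda H/h+2\alpha=0.288\,\epsilon+2\alpha\le\epsilon .$$

*Cost.* Every audit, every test of Lemma 3(i), and every repetition of Step 1 eliminates a task. An audit costs $\tilde O(H^3/\alpha^2)$, and the examinations of Step 1 cost $\tilde O(H^3)$. A test of Lemma 3(i) costs $\tilde O(H^4/(m\epsilon^2))$. Together with Lemma 1, these give the first term of each bound.

There are at most $1+\log_2k$ phases. In each, Step 2 costs $\tilde O(Sh)$ in the basic version and $\tilde O(Sm)$ in the variance version. The remaining work in Steps 3–5 costs $\tilde O(Kh^2)=\tilde O(S)$. ∎

## B. Analysis of the Minimax Rates

### B.1 A Testing Lemma

We call a target *admissible* if it satisfies Assumption 1. We write $\gtrsim$ for an inequality up to an absolute constant.

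**Lemma 8.** *Fix a library and a reference MDP $M_0$. Take $b$ disjoint sets of state-action pairs, called blocks, each containing $J$ disjoint subsets, called sites. Suppose that for each block and each sign $\tau\in\{+,-\}$:*

- *an MDP $M^\tau$ agrees with $M_0$ outside the block, and each query has $\mathrm{KL}(M_0\|M^\tau)\le\iota$;*
- *for each site $u$, an admissible target $M_u^\tau$ agrees with $M^\tau$ outside $u$, and their query laws differ by at most $\zeta$ in total variation.*

*If no policy is $\epsilon$-optimal in both $M_u^+$ and $M_u^-$ for any $u$, then $N^*\gtrsim b\min\{1/\iota,J/\zeta\}$.*

*Proof.* Take a successful algorithm with budget $N$. Some block receives at most $N/b$ expected queries under $M_0$. Abort the algorithm before it makes more than $T:=20N/b$ queries there. Under $M_0$ this happens with probability at most $1/20$.

Let $E_u^\tau$ be the event that the algorithm is not aborted and its output is not $\epsilon$-optimal in $M_u^\tau$. Under $M_0$, the probabilities of $E_u^+$ and $E_u^-$ sum to at least $0.95$.

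Passing from $M_0$ to $M^\tau$ changes probabilities by at most $\sqrt{T\iota/2}$, by the chain rule and Pinsker's inequality. By coupling, passing on to $M_u^\tau$ changes them by at most $\zeta$ times the expected number of queries to $u$ under $M^\tau$. The average of this over $u$ is at most $\zeta T/J$. Averaging over $u$ and $\tau$,

$$1/4\ge0.475-\sqrt{T\iota/2}-\zeta T/J .$$

Hence $T\gtrsim\min\{1/\iota,J/\zeta\}$. ∎

### B.2 Hard Families

All rewards below are deterministic. The *sink* and all unused states are absorbing with reward $0$. Unless stated otherwise, the library consists of the $2b$ models $M^\tau$, padded with duplicates.

In Families 1 and 2, decision states have actions $+$ and $-$, and any further actions are copies of $-$. At other states all actions coincide. We put $v:=H/4$.

**Family 0: exact models.** This follows Azar et al. (2013). In $M_0$, every action outside the sink pays $1$, stays in place with probability $\gamma$, and otherwise enters the sink. A block is a pair of actions at one state, and $b=\min\{\lfloor k/2\rfloor,(S-1)\lfloor A/2\rfloor\}$.

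Model $M^\tau$ raises the staying probability of the block's action $\tau$ by $\beta:=10\epsilon/H^2$. It is also the target, so $J=1$ and $\zeta=0$. Playing that action with probability at most $1/2$ loses at least

$$\frac1{1-\gamma^2-\gamma\beta}-\frac1{1-\gamma^2-\gamma\beta/2}\ge\frac{\gamma\beta H^2}8>\epsilon .$$

Bounding KL by $\chi^2$ gives $\iota\le2H\beta^2$. By Lemma 8,

$$N^*\gtrsim N_0. \tag{4}$$

**Family 1: a hidden variance.** Assume $\rho\ge1$, so that $k\le S/H^2$. Let $m\in[1,H]$, $\kappa:=20\epsilon/H^2$ and $\beta:=\kappa m/2\le0.1$.

Add an absorbing *top* state with reward $1/2$ and value $2v$. There are $b=\lfloor k/2\rfloor$ blocks of $J$ decision states, with $bJ\ge S/2$. Each decision state is a site. In $M_0$, each of its actions pays $1/4$, stays with probability $1-1/m$, and otherwise moves to the top or the sink with equal probability.

In $M^\tau$, action $\tau$ has conditional probability $1/2-\beta$ of reaching the top, throughout the block. So $\iota\le4\beta^2/m=\kappa^2m$. All library models have the same optimal value function $V$, which equals $v$ at decision states. The altered action has next-state mean $(1-\kappa)v$.

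In $M_u^\tau$, action $-\tau$ always stays at $u$. Action $\tau$ enters the sink with probability $\kappa$ and otherwise stays. Thus $\zeta=1/m$. The rewards and next-state means of $V$ are unchanged, so $V^*=V$ and the first two errors in Assumption 1 are zero. All standard deviations lie in $[0,v/\sqrt m]$, so the target is admissible when $m\ge H^2/\Delta_\sigma^2$.

Action $\tau$ has gap $\gamma\kappa v$. Starting at $u$, the discounted number of visits to $u$ is at least $1/(1/H+\kappa)\ge H/2$. Playing $\tau$ with probability at least $1/2$ therefore loses at least $\gamma\kappa H^2/16>\epsilon$. Since $SH=N_0\rho$, Lemma 8 gives

$$N^*\gtrsim N_0\min\{H/m,\ \rho m/H\}. \tag{5}$$

**Family 2: a hidden cycle.** Let $m\in[1,H/100]$, $\omega:=10\epsilon m/H\le0.1$, and $b\le\min\{k/2,S/20\}$.

Each block has two states $z_+,z_-$. They pay $(1+\gamma)/4$, stay with probability $\gamma$, and otherwise enter the sink. Each block also has $J$ sites, with $bJ\ge S/8$. A site consists of four states, which behave as follows in $M_0$:

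- At the decision state $s$, action $\pm$ pays $1/4$ and leads to $w_\pm$.
- State $w_\pm$ pays $1/4$, exits to $z_\pm$ with probability $1/m$, and otherwise stays.
- State $y$ pays $1/4-\omega$ and leads to $s$.

State $y$ has value $v-\omega$, and the other states of a block have value $v$.

Model $M^\tau$ lowers the staying probability of $z_\tau$ by

$$\beta:=\frac{(1-\gamma^2)\omega}{\gamma(v-\omega)}\le\frac{9\omega}{H^2},$$

which lowers its value to exactly $v-\omega$. We have $\iota\le2H\beta^2=O(\epsilon^2m^2/H^5)$. The values of $s$ and $y$ do not change. If $T$ is the waiting time in $w_\tau$, the gap of action $\tau$ at $s$ is $\gamma\omega\,\mathbb E\gamma^T\ge\gamma^{m+1}\omega\ge0.9\,\omega$.

The target $M_u^\tau$ redirects the two exits of site $u$: state $w_\tau$ exits to $y$, and $w_{-\tau}$ exits to $s$. So $\zeta=1/m$. Each new destination has the same $M^\tau$-value as the old one. Hence the first error in Assumption 1 is zero, and $Q^*$ equals the stored $Q$-function of $M^\tau$.

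All stored values on a block lie in $[v-\omega,v]$. The cross-task error is therefore at most $\omega/m=10\epsilon/H$. At the redirected states, all standard deviations are at most $\omega/\sqrt m\le\epsilon$. So the target is admissible in cases (b) and (c).

Site $u$ is now closed, and a return to $s$ takes at most $m+2\le3m$ steps in expectation. By Jensen's inequality, the discounted number of visits to $s$ is at least $\sum_{n\ge0}\gamma^{3mn}\ge H/(3m)$. Playing $\tau$ with probability at least $1/2$ loses at least $0.15\,\omega H/m>\epsilon$. For $\rho\ge1$ we may take $b=\lfloor k/2\rfloor$, and Lemma 8 gives

$$N^*\gtrsim N_0\min\{H^2/m^2,\ \rho m/H\}. \tag{6}$$

**A variant for case (c).** Take $b=1$ and $m:=H^2\Delta_0/(20\epsilon)\in[1,H/100]$. Let stored model $\tau$ lower the *reward* of $z_\tau$ by $(1-\gamma^2)\omega\le\Delta_0$, instead of its staying probability. The stored value functions are the same as before.

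The target is $M_0$ with site $u$ redirected as above. Its reward error is at most $\Delta_0$, and the other estimates are unchanged, so it is admissible. The closed site is also unchanged. Lemma 8 applies with $M^\tau=M_0$ and $\iota=0$, giving

$$N^*\gtrsim Sm\gtrsim SH^2\Delta_0/\epsilon. \tag{7}$$

### B.3 Main Results

**Proof of Theorem 2.** For the upper bounds, take $\delta=1/4$ and stop each algorithm at its stated budget.

If $k>SA$, then $\rho<1$ and every claimed rate is $\tilde\Theta(N_0)$. The lower bound is (4). For the upper bound, estimate all rewards within $\epsilon/(4H)$ and run the $\tilde O(SAH^3/\epsilon^2)$ algorithm of Sidford et al. (2018) with accuracy $\epsilon/2$. Assume now that $k\le SA$, so that $SH=N_0\rho$.

*(a)* Part 4 of Theorem 1 gives $\tilde O(N_0(1+\Delta_\sigma^2/H))$. This suffices when $\rho>H^2$, because $\Delta_\sigma^2/H\le H$. Otherwise, part 3 with $m=H/\max\{1,\rho^{1/2}\}$ also gives $\tilde O(N_0(1+\rho^{1/2}))$.

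For the lower bound, (4) suffices unless $\rho\ge1$ and $\Delta_\sigma^2\ge H$. In that case use (5) with $m=\max\{H/\rho^{1/2},H^2/\Delta_\sigma^2\}\in[1,H]$.

*(b)* For $\rho\le H^3$, use part 1 of Theorem 1 with $h=H/\max\{1,\rho^{1/3}\}$. For $\rho>H^3$, use part 2. The lower bound follows from (4) when $\rho<1$, and otherwise from (6) with $m=\max\{1,H/(100\rho^{1/3})\}$.

*(c)* Use part 1 of Theorem 1 with

$$h=\max\left\{\frac H{\max\{1,\rho^{1/3}\}},\ \frac{H^2\Delta_0}{c_0\epsilon}\right\}\in[1,H].$$

The lower bound from (b) still applies, and (7) supplies the last term. When $\rho>H^3$ we have $N_0\rho^{2/3}\le S\le SH^2\Delta_0/\epsilon$, so (7) alone suffices. ∎

**Proof of Corollary 1.** The upper bounds in case (b) use only the $Q$-functions. In Families 0 and 2, the target's $Q^*$ is exactly a stored $Q$-function, and withholding the models cannot help the agent. The formula follows from $N_0\rho^{2/3}=(S^2kH^5/\epsilon^2)^{1/3}$. ∎
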